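\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\gd}{\delta}
\newcommand{\sbs}{\subseteq}
\newcommand{\vd}{\vdash}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\bo}{\overline{\omega}}
\newcommand{\ev}{\mathrel{|\mkern-4mu{\sim}}}
\newcommand{\notev}{\mathrel{|\mkern-4mu{\not\sim}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{again}[2]{\par\medskip\noindent\textbf{#1~\ref{#2}}\quad\itshape}{\par\medskip}

\title{Neither Postulates nor Axiomatized Orderings Characterize Maxiconsistent
Default Inference over a Countably Infinite Language}
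\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prioritized sets of defaults generate rational inference when each set is applied
either whole or not at all. Rational inference is characterized both by postulates
and by a class of orderings of formulas. The systems of Poole, Brewka and Nebel apply
maximal consistent subsets instead, and their inference relations have been
characterized over finite languages. We show that no such characterization exists
over classical propositional logic with countably infinitely many atoms, when
infinite sets of defaults are allowed. With or without well-ordered priorities, these
relations are not singled out by first-order or countably infinitary postulates, nor
by the existence of orderings which satisfy such postulates. In fact, no class lying
between the unprioritized and the prioritized relations can be obtained from Borel
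sets by complementation and the Suslin operation. In contrast, we give postulates for
unprioritized defaults which separate worlds.
\end{abstract}

\section{Introduction}

There are two established ways to specify a form of nonmonotonic reasoning:
\begin{itemize}
\item one may list postulates for its inference relation, as is done for preferential
and rational inference (\cite{KLM90}, \cite{LM92}), or
\item one may give a stock of defaults, their priorities, and a mechanism which
decides which of them to apply (\cite{POO88}, \cite{BRE89}, \cite{NEB91}).
\end{itemize}
A representation theorem connects the two. It tells us exactly which patterns of
inference we accept when we adopt a mechanism.

Georgatos obtained such a connection for rational inference in \cite{GEO96},
extending work of G\"ardenfors and Makinson (\cite{GM94}). A relation is rational if
and only if it comes from an ordering of formulas satisfying three simple conditions,
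and if and only if it is generated by a chain of sets of defaults. His mechanism rests
on the assumption that a set of defaults is never applied in part. His paper closes by
asking how far representation by orderings extends, and he carried it to all
preferential relations in \cite{GEO99}.

The best known default mechanism does apply sets in part. Given a premise, it keeps a
maximal set of defaults consistent with that premise, and it accepts what follows
however this choice is made. Without priorities, this is sceptical inference in a
Poole system without constraints (\cite{POO88}). With priorities, it is inference from
Brewka's preferred subtheories (\cite{BRE89}) or, equivalently, Nebel's prioritized
base revision (\cite{NEB91}). We call it {\em maxiconsistent\/} inference.

Maxiconsistent inference is preferential and preserves consistency (for Poole systems,
see \cite{MAK94} and \cite{FL93}). Over a finite language it is completely understood.
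Freund showed that every strict partial order of the worlds defines the inference
relation of some Poole system (\cite{FRE98}), and that the relations so defined are
characterized by one more postulate, Weak Disjunctive Rationality (\cite{FRE93}). In
particular, priorities can be eliminated (see also \cite{GRO95}). The results on
rational inference need no finiteness assumption, so it is natural to ask, for an
infinite language,
\begin{itemize}
\item which postulates characterize maxiconsistent inference, and
\item failing that, which class of orderings of formulas represents it?
\end{itemize}

We show that, for classical logic on countably infinitely many atoms, there are no
such postulates and there is no such class. Here a postulate may use countable
conjunctions and any pattern of quantifiers over formulas. A class of orderings, and
its translation into inference, may be given by any such postulate. A class of
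relations defined in the first way is Borel, and one defined in the second way is
analytic. Our main result (Theorem~\ref{thm:main}) says that a class which contains
all relations of Poole systems, and only relations of systems with well-ordered
priorities, is not even a $C$-set. The $C$-sets are obtained from the Borel sets by
iterating complementation and the Suslin operation, and they include all countable
Boolean combinations of analytic sets.

Our approach is to construct a family of inference relations for which the existence
of generating defaults is equivalent to a covering property of closed sets. This
property can express that an analytic set of functions is not dominating, and a
diagonal argument then applies. The same family contains a decidable relation which is
generated by a Poole system, but by no hyperarithmetical one. Two simpler results
accompany the main theorem. Poole systems whose defaults separate worlds do have a
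characterization by postulates. Also, priorities cannot be eliminated: every countable
ordinal number of levels is needed, even for rational relations.

The closest impossibility result known to us is Schlechta's
(\cite[Proposition~5.2.15]{SCH04}; see also \cite{BEN05}). It concerns general
preferential structures, and it excludes universally quantified conditions of bounded
size. Marek, Treur and Truszczy\'nski (\cite{MTT97}) study a different representation
problem for infinite default theories, namely which families of theories occur as the
extensions of a single default theory.

The paper is organized as follows. Section~\ref{sec:max} defines maxiconsistent
inference. Section~\ref{sec:sep} characterizes separating Poole systems, and
Section~\ref{sec:rat} compares rational with maxiconsistent inference.
Section~\ref{sec:layer} contains the construction, Section~\ref{sec:order} derives the
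main theorem from it, and Section~\ref{sec:conclusion} concludes. The longer proofs
are in the appendix.

\section{Maxiconsistent inference}
\label{sec:max}

Let $\cl$ be the propositional language on a countably infinite set of atoms, and let
$\vd$ be classical entailment. A {\em world\/} is a truth assignment. The worlds form
a Cantor space. We identify a formula with its set of models, so that formulas are the
clopen sets, and the model sets of theories are the closed sets. A formula {\em
splits\/} a set of worlds if it is true at some member and false at another.

As in \cite{GEO96}, an {\em inference relation\/} is a binary relation $\ev$ on $\cl$
satisfying Supraclassicality, Left Logical Equivalence, Right Weakening, and And. By
compactness, this amounts to assigning to each clopen set $\ga$ a closed set
$M(\ga)\sbs\ga$ such that
$$\ga\ev\gb\qquad\hbox{iff}\qquad M(\ga)\sbs\gb.$$
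The relation and the map $M$ determine each other. {\em Consistency Preservation\/}
says that $M(\ga)$ is nonempty whenever $\ga$ is. {\em Weak Disjunctive
Rationality\/} says that $M(\ga)\cap M(\gb)\sbs M(\ga\lor\gb)$.

\begin{definition}
A {\em default system\/} is a sequence $\cd=\langle D_i\rangle_{i<\lambda}$ of sets of
formulas, where $\lambda$ is an ordinal. The members of $D_i$ are the {\em defaults of
level $i$}. A {\em Poole system\/} is a default system with one level.

A {\em preferred subtheory\/} for a consistent set $\Gamma$ is a set
$\Gamma\cup\bigcup_{i<\lambda}S_i$, where each $S_i$ is a maximal subset of $D_i$
consistent with $\Gamma\cup\bigcup_{j<i}S_j$. The relation {\em generated\/} by $\cd$
holds between $\ga$ and $\gb$ if $\ga$ is inconsistent or every preferred subtheory
for $\{\ga\}$ entails $\gb$.
\end{definition}

We shall work with the usual order on worlds. Write $x\leq_i y$ if every default of
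level $i$ which is true at $y$ is true at $x$. Write $x\prec y$ if $x$ and $y$ differ
on some default, and $x\leq_i y$ for the least level $i$ on which they differ. A world
$x\in K$ is {\em minimal in $K$\/} if no $y\in K$ has $y\prec x$. A subset $K'$ of $K$
is {\em downward closed in $K$\/} if $x\in K'$, $y\in K$ and $y\prec x$ imply $y\in
K'$. The first two parts of the next lemma are standard.

\begin{lemma}\label{lem:basic}
Let $\cd$ be a default system, and let $M$ describe the relation it generates.
\begin{enumerate}
\item Every nonempty closed set has a minimal world.\label{b:exist}
\item $M(\ga)$ is the closure of the set of minimal worlds of $\ga$.\label{b:closure}
\item A nonempty closed subset of $\ga$ which is downward closed in $\ga$ meets
$M(\ga)$.\label{b:meet}
\item Every set $\Phi$ of at least two worlds is split by a formula $\gd$ such that
$\Phi\cap\gd$ is downward closed in $\Phi$.\label{b:split}
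\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the model set of a consistent set $\Gamma$. Preferred subtheories for
$\Gamma$ exist and are consistent, by Zorn's lemma and compactness. For
Parts~\ref{b:exist} and~\ref{b:closure}, it is enough to see that their models are
exactly the minimal worlds of $K$. Let $S_i(x)$ be the set of defaults of level $i$
true at $x$. If $x$ satisfies a preferred subtheory, then $S_i=S_i(x)$ for all $i$ by
maximality, and a world $y\prec x$ in $K$ would contradict the maximality of some
$S_i$. Conversely, let $x$ be minimal in $K$, and assume inductively that $S_j(x)$ is
a maximal choice for all $j<i$. A world $y\in K$ which satisfies these sets agrees
with $x$ below level $i$. Hence $S_i(y)$ cannot properly include $S_i(x)$, and
$S_i(x)$ is a maximal choice too.

For Part~\ref{b:meet}, a minimal world of the subset is minimal in $\ga$. For
Part~\ref{b:split}, suppose that some default splits $\Phi$, and take one of least
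level $i$. On $\Phi$, $y\prec x$ implies $y\leq_i x$, so this default will do. If no
default splits $\Phi$, then $\prec$ is empty on $\Phi$, and any splitting formula will
do.
\end{proof}

\section{Separating defaults and postulates}
\label{sec:sep}

We begin with a case in which a representation theorem exists. Call a Poole system
{\em separating\/} if any two distinct worlds differ on one of its defaults. By
compactness, this means that every formula is equivalent to a Boolean combination of
defaults. Minimizing all atoms is an example. As in Freund's treatment of the finite
case (\cite{FRE98}), we try to read the defaults off the relation.

\begin{definition}
A formula $\gd$ is {\em persistent\/} for $\ev$ if $\ga\ev\gb$ implies
$\ga\land\gd\ev\gb$, for all $\ga$ and $\gb$. We consider two postulates.
\begin{description}
\item[\rm(Separation)] Every formula is equivalent to a Boolean combination of
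persistent formulas.
\item[\rm(Support)] If $\ga\notev\neg\gb$, then there is a persistent $\gd$ such that
$\ga\land\gd$ is consistent and $\ga\land\gd\vd\gb$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:sep}
An inference relation is generated by a separating Poole system if and only if it
satisfies Consistency Preservation, Separation, and Support. In that case, it is
generated by its persistent formulas.
\end{theorem}

The difficulty in the general case therefore comes from worlds which satisfy the same
defaults. Among the models of a premise, such worlds are minimal together or not at
all.

\section{Rational inference and priorities}
\label{sec:rat}

Over a finite language, one level of defaults suffices for every rational relation
which preserves consistency. Over $\cl$ the position is different, even for the
simplest default systems of \cite{GEO96}.

Let $\lambda\geq1$ be a countable ordinal, and let $B_i$, for $i<\lambda$, be disjoint
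infinite sets of atoms. For $j\leq\lambda$, let $E_j$ be the model set of
$\bigcup_{i<j}B_i$. By compactness, for each consistent $\ga$ there is a greatest $j$
such that $\ga$ meets $E_j$. Define $\ev_\lambda$ by $M(\ga)=\ga\cap E_j$, for this
$j$. This is the strict extension of $\{B_i\}_{i<\lambda}$ in the sense of
\cite[Section~5]{GEO96}, so it is rational.

\begin{theorem}\label{thm:levels}
The relation $\ev_\lambda$ is generated by a default system with $\lambda$ levels, and
by none with $\mu<\lambda$ levels.
\end{theorem}

For some rational relations, no number of levels is enough. The following example is
the starting point of our construction.

\begin{example}\label{ex:dense}
Let $y_0,y_1,\ldots$ be a dense sequence of distinct worlds. For consistent $\ga$, let
$M(\ga)$ consist of the first $y_k$ which satisfies $\ga$. This relation is rational,
since it has a ranked model. Suppose that a default system generates it. Apply
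Lemma~\ref{lem:basic}.\ref{b:split} to the set of all worlds, and let $\gd$ be the
formula obtained. Let $y_k$ be the first member of the sequence outside $\gd$. Choose
a consistent $\gc\sbs\gd$ which contains none of $y_0,\ldots,y_k$, and put
$\ga=\gc\lor\neg\gd$. Then $\gc$ is downward closed in $\ga$, but it misses
$M(\ga)=\{y_k\}$. This contradicts Lemma~\ref{lem:basic}.\ref{b:meet}.
\end{example}

\section{Layered inference relations}
\label{sec:layer}

We shall place copies of Example~\ref{ex:dense} inside a larger relation, as limits of
finite chains. Let $\bo=\omega\cup\{\infty\}$ be the one-point compactification of the
natural numbers. Let $Y$ be a Cantor space, with a dense sequence $y_0,y_1,\ldots$ of
distinct points. Define the {\em layers\/}
$$H_n=\{y_0,\ldots,y_n\}\times\{n\}\quad(n<\infty),\qquad
H_\infty=Y\times\{\infty\}.$$
Their union $H$ is closed in $Y\times\bo$. Put
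$$P=\bo^{\,\omega},\qquad Z=P\times H,\qquad W=\bo\times Y,\qquad W_k=\{k\}\times Y.$$
We write the points of $Z$ as triples $(t,y,n)$. The disjoint union of $Z$ and $W$ is
compact, metrizable and zero-dimensional, and it has no isolated points. Its clopen
sets form a computable atomless Boolean algebra. The back-and-forth construction gives
a computable isomorphism of this algebra with that of formulas modulo equivalence. We
fix one, and from now on {\em the worlds are the points of $Z\cup W$}.

\begin{definition}\label{def:layered}
Let $\cf=\langle F_{n,j}\rangle_{n,j\in\omega}$ be a family of closed subsets of $P$.
List the following pairs as $(G_k,N_k)$, $k\in\omega$, according to a fixed computable
scheme:
\begin{enumerate}
\item[(I)] $(V\times H,\ (P\setminus V)\times H)$, infinitely often for each clopen
$V\sbs P$, and
\item[(II)] $(F_{n,j}\times(H\setminus H_n),\ P\times H_n)$, for all $n,j\in\omega$.
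\end{enumerate}
Let $\lhd$ hold in exactly the following cases:
\begin{itemize}
\item $(t,y_k,n)\lhd(t,y,n)$, if both points are in $Z$ and
$y\notin\{y_0,\ldots,y_k\}$, and
\item $x\lhd w$, if $x\in G_k$ and $w\in W_k$ for some $k\in\omega$.
\end{itemize}
The {\em layered relation\/} of $\cf$ is given by letting $M(\ga)$ be the set of
$\lhd$-minimal worlds of $\ga$.
\end{definition}

Each $G_k$ is closed, and $N_k$ is a clopen subset of $Z$ disjoint from it. Each $G_k$
is also a union of sets of the form $\{t\}\times H_n$, so $\lhd$ is transitive. It is
clearly well-founded.

The set $M(\ga)$ is closed, because the nonminimal worlds of $\ga$ form an open set.
In $W$ they form a union of open sets $\ga\cap W_k$ with $k$ finite. In $Z$, suppose
that $(t,y_k,n)\in\ga$ and $y\notin\{y_0,\ldots,y_k\}$. Then every $(t',y',n')\in Z$
close enough to $(t,y,n)$ has $y'\notin\{y_0,\ldots,y_k\}$, hence $n'>k$, and has
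$(t',y_k,n')\in\ga$.

Thus a layered relation is defined by a well-founded order of all the worlds, and its
sets of minimal worlds are closed. It is therefore preferential, and it satisfies
Consistency Preservation and Weak Disjunctive Rationality. Over a finite language,
these properties would guarantee a generating Poole system.

By the argument of Example~\ref{ex:dense}, defaults cannot reproduce the order on a
limit layer $\{t\}\times H_\infty$. They can get around this by placing infinitely
many of the finite layers $\{t\}\times H_n$ below it. Then no world of the limit layer
is minimal in any formula, and the right ones are restored when we take the closure.
The worlds in $W$ restrict this freedom. Pairs of type~(I) forbid the use of layers
over a different $t$. Pairs of type~(II) forbid the use of layer $n$ when $t\in
F_{n,j}$. Since defaults are clopen, the latter prohibition spreads to a neighbourhood
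of $F_{n,j}$. This turns out to be the only obstacle, and priorities do not help to
overcome it.

\begin{theorem}\label{thm:layered}
For every family $\cf$, the following are equivalent.
\begin{enumerate}
\item The layered relation of $\cf$ is generated by a Poole system.
\item The layered relation of $\cf$ is generated by a default system.
\item There are open sets $U_n\supseteq\bigcup_jF_{n,j}$ such that every $t\in P$ lies
outside $U_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\section{Ordering-based representations}
\label{sec:order}

We must now say what would count as a representation theorem.

\begin{definition}\label{def:rep}
Consider at most countably many symbols for relations on $\cl$. A {\em term\/} is
built by the connectives from particular formulas and from variables ranging over
formulas. A {\em postulate\/} is a sentence built from these symbols, $\vd$ and
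equality, applied to terms, by means of negation, countable conjunction, and
quantifiers over formulas.

A class $\ck$ of binary relations on $\cl$ has an {\em ordering-based
representation\/} if there is a postulate about $\ev$ and further relations
$\leq_0,\leq_1,\ldots$ such that $\ev$ belongs to $\ck$ exactly when the postulate
holds for some choice of the further relations.
\end{definition}

A countable set of postulates is again a postulate. All the rules of \cite{KLM90} and
\cite{LM92} are postulates, and so are Separation and Support. The representations of
\cite{GM94} and \cite{GEO96} are ordering-based. There, the postulate consists of
Transitivity, Dominance and Conjunctiveness for $\leq$, together with the condition
which defines $\ev$ from $\leq$. We do not require the further relations to be
orderings, or to be determined by $\ev$. They could, for instance, encode a countable
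model.

We recall some descriptive set theory from \cite{KEC95}. The binary relations on $\cl$
form the Polish space $2^{\cl\times\cl}$. A postulate defines a Borel set, since each
quantifier is a countable union or intersection. So a class with an ordering-based
representation is a projection of a Borel set, that is, an {\em analytic\/} set. The
{\em Suslin operation\/} takes sets $Q_\sigma$, indexed by finite sequences of natural
numbers, to
$$\bigcup_{h\in\omega^\omega}\ \bigcap_{m\in\omega}Q_{h|m}.$$
The {\em $C$-sets\/} form the least class which contains the Borel sets and is closed
under complementation and the Suslin operation. They form a $\sigma$-algebra
containing the analytic sets. A map is {\em $C$-measurable\/} if preimages of Borel
sets are $C$-sets. Preimages of $C$-sets are then $C$-sets as well.

For $f,g\in\omega^\omega$, write $f<^*g$ if $f(n)<g(n)$ for all but finitely many $n$.
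A set $A\sbs\omega^\omega$ is {\em dominating\/} if for every $f$ there is $g\in A$
with $f<^*g$. For a tree $T$ of finite sequences of natural numbers, let $[T]$ be its
set of infinite branches, and let
$$A_T=\{\langle t(0),t(2),t(4),\ldots\rangle: t\in[T]\}.$$
Every analytic subset of $\omega^\omega$ has this form.

\begin{lemma}\label{lem:trees}
There is a computable, hence continuous, map taking each tree $T$ to a layered
relation $\ev_T$ such that
\begin{enumerate}
\item if $A_T$ is not dominating, then a Poole system generates $\ev_T$, and
\item if $A_T$ is dominating, then no default system generates $\ev_T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dom}
The set of trees $T$ for which $A_T$ is dominating is not a $C$-set.
\end{lemma}

The idea that non-domination can encode the existence of a branch is due to Hjorth,
and is used in \cite{TV21}. Lemma~\ref{lem:dom} comes from iterating this idea. We
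include a proof, but claim no priority for the lemma. Our main result now follows.

\begin{theorem}\label{thm:main}
Let $\ck$ be a class of relations on $\cl$ which contains every relation generated by
a Poole system, and only relations generated by default systems. Then $\ck$ is not a
$C$-set. In particular, $\ck$ is not characterized by postulates, and neither $\ck$
nor its complement has an ordering-based representation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trees}, $A_T$ is dominating if and only if $\ev_T$ is outside $\ck$.
If $\ck$ were a $C$-set, then so would be the set of these trees, contrary to
Lemma~\ref{lem:dom}.
\end{proof}

The theorem covers Poole systems, systems with any fixed number of levels, systems
with finitely many levels, and arbitrary default systems. Its statement about the
complement excludes rules which begin by quantifying universally over sets of formulas,
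such as theories or worlds. Allowing a background theory of hard constraints does not
change the conclusion. Indeed, a system whose relation satisfies Consistency
Preservation can have only tautologies as hard constraints, and Consistency
Preservation is a Borel condition.

In \cite{GEO96}, a generating chain is defined explicitly from a rational relation,
and it is decidable if the relation is. Theorem~\ref{thm:sep} also gives an explicit
set of defaults. For Poole systems in general, nothing of this kind is possible.

\begin{corollary}\label{cor:canonical}
There is no $C$-measurable map from relations to sets of formulas which takes every
relation generated by a Poole system to a Poole system generating it.
\end{corollary}

\begin{theorem}\label{thm:hyp}
There is a decidable inference relation which is generated by a Poole system, but by
no hyperarithmetical Poole system.
\end{theorem}

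\section{Conclusion}
\label{sec:conclusion}

The following theorem collects our results.

\begin{theorem}
Over classical propositional logic with countably infinitely many atoms, the following
hold.
\begin{enumerate}
\item The relations generated by separating Poole systems are characterized by
postulates.
\item The classes of relations generated with $\lambda$ levels increase strictly as
$\lambda$ runs through the nonzero countable ordinals.
\item None of these classes, nor their union, is a $C$-set. Hence none is
characterized by postulates or has an ordering-based representation, in the sense of
Definition~\ref{def:rep}.
\end{enumerate}
\end{theorem}

The assumption in \cite{GEO96} that sets of defaults are applied whole thus does more
than secure Rational Monotonicity. Once it is replaced by maxiconsistency, there is no
representation theorem of the same kind. Each maxiconsistent relation is still
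preferential, and so it has an ordering in the sense of \cite{GEO99}. But any
postulates on orderings which admit all these relations also admit a relation which no
default system generates.

We have not determined the exact complexity of the class of relations of Poole systems.
It is $\mathbf{\Sigma}^1_2$, as the proof of Corollary~\ref{cor:canonical} shows, and
we do not know whether it is $\mathbf{\Pi}^1_2$. Our theorem does not exclude
representations which place a second-order condition, such as well-foundedness, on an
existentially quantified ordering. Nor does it cover partially ordered priorities,
since our proof uses the fact that the first level to distinguish two worlds decides
between them.

\appendix
\section{Proofs}

\begin{again}{Theorem}{thm:sep}
An inference relation is generated by a separating Poole system if and only if it
satisfies Consistency Preservation, Separation, and Support. In that case, it is
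generated by its persistent formulas.
\end{again}

\begin{proof}
A formula $\gd$ is persistent exactly when $M(\ga\land\gd)\sbs M(\ga)$ for all $\ga$.
So $\top$ is persistent, and persistent formulas are closed under conjunction.

Suppose that a separating Poole system generates the relation. Consistency
Preservation holds by Lemma~\ref{lem:basic}. If $\gd$ is a default, then a minimal
world of $\ga\land\gd$ is minimal in $\ga$. Hence defaults are persistent, and
Separation holds. For Support, let $\ga\notev\neg\gb$, and take a minimal world $x$ of
$\ga$ which satisfies $\gb$. Since the system is separating, $x$ is the only world of
$\ga$ which satisfies all the defaults true at $x$. By compactness, some finite
conjunction $\gd$ of these defaults has $x\in\ga\land\gd\sbs\gb$.

Conversely, assume the postulates, and take the persistent formulas as defaults. This
Poole system is separating. Let $x$ be minimal in $\ga$. As $\gd$ ranges over the
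defaults true at $x$, the sets $M(\ga\land\gd)$ are nonempty, closed and downward
directed, and each is included in $M(\ga)\cap\gd$. So some $y\in M(\ga)$ satisfies all
the defaults true at $x$. By minimality and Separation, $y=x$. Hence the minimal
worlds of $\ga$ lie in $M(\ga)$. They are dense in it. For, if $\gb$ meets $M(\ga)$,
take $\gd$ from Support; a minimal world of $\ga\land\gd$ is then minimal in $\ga$ and
satisfies $\gb$. Now apply Lemma~\ref{lem:basic}.\ref{b:closure}.
\end{proof}

\begin{again}{Theorem}{thm:levels}
The relation $\ev_\lambda$ is generated by a default system with $\lambda$ levels, and
by none with $\mu<\lambda$ levels.
\end{again}

\begin{proof}
Let $D_i$ consist of the formulas true throughout $E_{i+1}$. Let $\ga$ be consistent,
and let $j$ be greatest such that $\ga$ meets $E_j$. Every preferred subtheory for
$\{\ga\}$ includes $D_i$ for all $i<j$, so the minimal worlds of $\ga$ are those of
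$\ga\cap E_j$. The worlds of $\ga\cap E_j$ agree below level $j$. If $j<\lambda$, they
lie outside the closed set $E_{j+1}$, so any two of them are incomparable under
$\leq_j$. Whether or not $j<\lambda$, all of them are minimal, and the system
generates $\ev_\lambda$.

Now suppose that some system with $\mu<\lambda$ levels generates $\ev_\lambda$. We
show by induction on $j\leq\mu$ that no default of level less than $j$ splits $E_j$.
The cases of zero and of limits are immediate. For the successor step, suppose that a
default $\gd$ of level $j$ splits $E_{j+1}$. Since $B_j$ is infinite, $E_{j+1}$ is
nowhere dense in $E_j$. So there is a formula $\gc\sbs\gd$ which meets $E_j$ and
misses $E_{j+1}$. The formula $\ga=\gc\lor\neg\gd$ meets $E_{j+1}$, and therefore
$M(\ga)\sbs E_{j+1}$.

Let $u$ be minimal in $\ga$, so that $u\in E_j$. Let $K$ be the set of worlds of $\gc$
which agree with $u$ below level $j$. It is closed, and it includes $\gc\cap E_j$ by
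the induction hypothesis. Suppose that $x\in K$, $z\in\ga$ and $z\prec x$. Then $z$
agrees with $x$ below level $j$, for otherwise $z\prec u$. Hence $z\leq_jx$, so
$z\in\gd$, and so $z\in K$. Thus $K$ is downward closed in $\ga$ and misses $M(\ga)$,
contrary to Lemma~\ref{lem:basic}.\ref{b:meet}.

We conclude that all worlds of $E_\mu$ satisfy the same defaults. A minimal world of
$\top$ lies in $M(\top)=E_\lambda\sbs E_\mu$, so every world of $E_\mu$ is minimal in
$\top$. This gives $E_\mu\sbs E_\lambda$, which is false.
\end{proof}

For Theorem~\ref{thm:layered}, we need a lemma which describes the effect of the
worlds in $W$.

\begin{lemma}\label{lem:barrier}
Suppose that a default system generates a layered relation. For each $k$ with
$G_k\neq\emptyset$, there is a finite conjunction $\gd$ of defaults such that
$G_k\sbs\gd$, $\gd\cap N_k=\emptyset$, and $\gd\cap Z$ is downward closed in $Z$.
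\end{lemma}

\begin{proof}
The formula $W\cup N_k$ misses $G_k$, so $W_k\sbs M(W\cup N_k)$. Since $W_k$ is open,
Lemma~\ref{lem:basic}.\ref{b:closure} gives a world $w_k\in W_k$ which is
$\prec$-minimal in $W\cup N_k$. Put
$$S=Z\cup\{w_k:G_k\neq\emptyset\}.$$
As $M(Z)\neq Z$, some default splits $S$. Let $i$ be the least level of such a
default, and write $\leq$ for $\leq_i$. On $S$, $x\prec y$ implies $x\leq y$. Also,
$x\leq y$ together with $y\not\leq x$ implies $x\prec y$. We prove three claims, for
each $w_k\in S$.

\medskip
(a) {\em If $x\in S\cap(W\cup N_k)$ and $x\leq w_k$, then $w_k\leq x$.} This follows
from the choice of $w_k$.

\medskip
(b) {\em If $x\in G_k$, then $x\leq w_k$.} Otherwise, some default $\gd$ of level $i$
is true at $w_k$ and false at $x$. The formula $\ga=W\cup(Z\setminus\gd)$ meets $G_k$,
so $w_k\notin M(\ga)$, and there is $u\in\ga$ with $u\prec w_k$. By the choice of
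$w_k$, $u$ is not in $W$. Hence $u\in Z\setminus\gd$ and $u\leq w_k$, which is
impossible.

\medskip
(c) {\em There is no $x\in Z$ with $w_k\leq x$.} Suppose that there is one. For each
nonempty clopen $V\sbs P$, choose a pair of type~(I) which belongs to $V$, and write
$w_V$ for its world. By (b), every world of $Z$ is $\leq w_P$. So $w_k\leq x\leq w_P$,
and (a) gives $w_P\leq w_k\leq x$. Let
$$K=\{u\in Z:w_P\leq u\},$$
so that $x\in K$. If $K$ meets $V\times H$, then $K$ includes $(P\setminus V)\times
H$. Indeed, in that case $w_P\leq w_V$ by (b). Every $u\in(P\setminus V)\times H$ then
has $u\leq w_P\leq w_V$, so $w_V\leq u$ by (a), and $u\in K$. Apply this first to a
clopen $V\neq P$ with $x\in V\times H$, and then to $P\setminus V$. We obtain $K=Z$.
Next, every $w_l\in S$ has $w_P\leq w_l$, by (b) and since $G_l$ is nonempty; so it
has $w_l\leq w_P$, by (a). Thus all worlds of $S$ agree with $w_P$ on level $i$,
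contrary to the choice of $i$.

\medskip
By (a) and (c), no $x\in N_k$ has $x\leq w_k$. So for each such $x$ there is a default
of level $i$ which is true at $w_k$ and false at $x$. By compactness, a finite
conjunction $\gd$ of these defaults misses $N_k$. It includes $G_k$ by (b). Finally,
$\gd\cap Z$ is downward closed in $Z$, because $\prec$ implies $\leq$ on $Z$.
\end{proof}

\begin{again}{Theorem}{thm:layered}
For every family $\cf$, the following are equivalent.
\begin{enumerate}
\item The layered relation of $\cf$ is generated by a Poole system.
\item The layered relation of $\cf$ is generated by a default system.
\item There are open sets $U_n\supseteq\bigcup_jF_{n,j}$ such that every $t\in P$ lies
outside $U_n$ for infinitely many $n$.
\end{enumerate}
\end{again}

\begin{proof}
Clearly 1 implies 2.

\medskip
{\em 2 implies 3.} Apply Lemma~\ref{lem:barrier} to the pairs of type~(I). It shows
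that $V\times H$ is downward closed in $Z$, for every clopen $V$. Hence two worlds of
$Z$ which are related by $\prec$ have the same first coordinate.

If $F_{n,j}$ is nonempty, let $\gd_{n,j}$ be any formula with the three properties in
Lemma~\ref{lem:barrier} for the corresponding pair of type~(II). Otherwise let
$\gd_{n,j}=\bot$. Define
$$U_n=\{t\in P:\ \{t\}\times H_\infty\sbs\gd_{n,j}\ \hbox{for some $j$}\}.$$
This set is open, since $H_\infty$ is compact, and it includes $\bigcup_jF_{n,j}$.

Suppose, towards a contradiction, that $t\in U_n$ for all finite $n\geq m$. Put
$\Phi=\{t\}\times H_\infty$. For each such $n$, some $\gd_{n,j}$ includes $\Phi$ and
misses $P\times H_n$. Together with the remark on first coordinates, this shows that
$\Phi$ is downward closed in
$$Z_m=\{(s,y,n)\in Z: m\leq n\leq\infty\}.$$

We now argue as in Example~\ref{ex:dense}. By Lemma~\ref{lem:basic}.\ref{b:split},
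some formula $\gd$ splits $\Phi$ and has $\Phi\cap\gd$ downward closed in $\Phi$,
hence in $Z_m$. Let $Y_1=\{y:(t,y,\infty)\in\gd\}$, and let $y_k$ be the first member
of the dense sequence outside $Y_1$. Choose a nonempty clopen $Y_2\sbs Y_1$ which
contains none of $y_0,\ldots,y_k$. We may assume that $m\geq k$. Put
$$\ga=\{(s,y,n)\in Z_m:\ y\in Y_2\ \hbox{or}\ y\notin Y_1\}.$$
By Definition~\ref{def:layered}, every world of $M(\ga)$ has second coordinate $y_k$.
But $\ga\cap\Phi\cap\gd=\{t\}\times Y_2\times\{\infty\}$ is nonempty, closed, and
downward closed in $\ga$, and it misses $M(\ga)$. This contradicts
Lemma~\ref{lem:basic}.\ref{b:meet}.

\medskip
{\em 3 implies 1.} Take the following clopen sets as defaults:
\begin{enumerate}
\item[(i)] $V\times H$, for every clopen $V\sbs P$;
\item[(ii)] $P\times\{y_0,\ldots,y_k\}\times\{n\}$, for $k\leq n<\infty$;
\item[(iii)] $W_k\cup G_k$, if the $k$-th pair has type~(I);
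\item[(iv)] $W_k\cup(V\times(H\setminus H_n))$, if the $k$-th pair has type~(II) with
indices $n,j$, and $V$ is clopen with $F_{n,j}\sbs V\sbs U_n$.
\end{enumerate}
By compactness, sets $V$ as in (iv) exist, and their intersection is $F_{n,j}$. For a
world $x$, let ${\downarrow}x$ be the intersection of the defaults which contain $x$.
Then $u\prec x$ if and only if $u\in{\downarrow}x$ and $x\notin{\downarrow}u$. Let
$\ga$ be a formula and let $x\in\ga$. There are four cases.

Suppose that $x=(t,y_k,n)$ with $n$ finite. Every default containing $x$ contains
$(t,y_l,n)$ for all $l\leq k$. By (i) and (ii), these are the only worlds of
${\downarrow}x$. So $x$ is $\prec$-minimal in $\ga$ if and only if $x\in M(\ga)$.

Suppose that $x\in W_k$ with $k$ finite. Then ${\downarrow}x=W_k\cup G_k$. The worlds
of $W_k$ satisfy the same defaults. Those of $G_k$ are strictly below $x$, since $Z$
is a default. Again, $x$ is $\prec$-minimal in $\ga$ if and only if $x\in M(\ga)$.

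Suppose that $x=(t,y,\infty)$. Since $\ga$ is open, there is a $k$ such that
$(t,y_k,n)\in\ga$ for all large $n$. Choose such a finite $n$ with $t\notin U_n$. A
default of kind (iv) which contains $x$ omits a layer $n'$ with $t\in U_{n'}$, so
$n'\neq n$. It follows that every default containing $x$ contains $(t,y_k,n)$. By
(ii), $(t,y_k,n)\prec x$, and $x$ is not minimal.

Suppose that $x\in W_\infty$. Then $x$ satisfies no default. But $\ga$ meets some
$W_k$ with $k$ finite, whose worlds satisfy a default. So $x$ is not minimal.

Thus the $\prec$-minimal worlds of $\ga$ are exactly the worlds of $M(\ga)$ outside
$(P\times H_\infty)\cup W_\infty$. It remains to see that they are dense in the closed
set $M(\ga)$. A world of $M(\ga)$ in $P\times H_\infty$ has the form $(t,y_k,\infty)$,
since the sequence is dense. For all large $n$, the clopen set $\ga$ contains
$(t,y_k,n)$ and omits $(t,y_l,n)$ for $l<k$, so $(t,y_k,n)\in M(\ga)$. If
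$(\infty,y)\in\ga\cap W_\infty$, then $(k,y)\in\ga$ for all large $k$. Infinitely many
of these $k$ have $G_k=\emptyset$, and for them $(k,y)\in M(\ga)$. By
Lemma~\ref{lem:basic}.\ref{b:closure}, the Poole system generates the layered
relation.
\end{proof}

\begin{again}{Lemma}{lem:trees}
There is a computable, hence continuous, map taking each tree $T$ to a layered
relation $\ev_T$ such that
\begin{enumerate}
\item if $A_T$ is not dominating, then a Poole system generates $\ev_T$, and
\item if $A_T$ is dominating, then no default system generates $\ev_T$.
\end{enumerate}
\end{again}

\begin{proof}
Regard $[T]$ as a subset of $P$. Let $e_0,e_1,\ldots$ be a computable list in which
every natural number $i$ and every finite sequence $\sigma$ of natural numbers occurs
infinitely often. Define
$$F_{2n,j}=\{t:t(2n)=\infty\},$$
$$F_{2n+1,j}=\begin{cases}
\{t:t(i)\leq j\}&\hbox{if $e_n=i$},\\
\{t:t\hbox{ does not extend }\sigma\}&\hbox{if $e_n=\sigma\notin T$},\\
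P&\hbox{if $e_n=\sigma\in T$}.
\end{cases}$$
Let $\ev_T$ be the layered relation of this family. The sets
$O_n=\bigcup_jF_{2n+1,j}$ are open. A point of $[T]$ lies in all of them. Any other
point of $P$ has an infinite coordinate or an initial segment outside $T$, so it
misses infinitely many of them.

Suppose that $A_T$ is not dominating. Then there is an $f$ such that every $t\in[T]$
has $t(2n)\leq f(n)$ for infinitely many $n$. The sets
$$U_{2n}=\{t:t(2n)>f(n)\},\qquad U_{2n+1}=O_n$$
satisfy Condition~3 of Theorem~\ref{thm:layered}, so a Poole system generates $\ev_T$.

Suppose that a default system generates $\ev_T$, and take sets $U_n$ as in that
condition. The compact sets $\{t:t(2n)>m\}$ decrease to $F_{2n,0}$ as $m$ grows. So
there is an $f$ with
\begin{equation}\label{eq:f}
\{t:t(2n)>f(n)\}\sbs U_{2n}\qquad\hbox{for all $n$}.
\end{equation}
A point $t\in[T]$ lies in every $U_{2n+1}$, so it misses infinitely many $U_{2n}$.
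Hence $t(2n)\leq f(n)$ infinitely often. Thus, for any $f$ which satisfies
(\ref{eq:f}), no $g\in A_T$ has $f<^*g$.

Finally, we decide from $T$ whether $M(\ga)\sbs\gb$. The set $M(\ga)\cap Z$ does not
depend on $T$. Write the parts of $\ga$ and $\gb$ in $Z$ as traces of clopen subsets
of $P\times Y\times\bo$. Their sections in $Y$ are constant on the cells of a finite
clopen partition of $P\times\bo$. On a cell where the section of $\ga$ is nonempty,
find its first point $y_k$. If the cell contains a pair $(t,n)$ with $n\geq k$, check
that $y_k$ lies in the section of $\gb$. Now consider $W$. If $\ga\land\neg\gb$ meets
$W_\infty$, then the inclusion fails. Otherwise, it meets only finitely many $W_k$,
and we check that $\ga$ meets $G_k$ for each of them. Each check needs at most one
question about $T$.
\end{proof}

\begin{again}{Lemma}{lem:dom}
The set of trees $T$ for which $A_T$ is dominating is not a $C$-set.
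\end{again}

\begin{proof}
Say that a Borel set $R\sbs2^\omega\times\omega^\omega$ {\em approximates\/}
$Q\sbs2^\omega$ if for every $s$ there is an $f$ such that
$$s\in Q\quad\hbox{iff}\quad(s,g)\in R,\qquad\hbox{whenever $f<^*g$}.$$
In this case,
\begin{equation}\label{eq:approx}
s\in Q\quad\hbox{iff}\quad\{g:(s,g)\notin R\}\ \hbox{is not dominating}.
\end{equation}

We claim that every $C$-set has an approximation. Borel sets have one, and the
property passes to complements. Let $Q$ result from sets $Q_\sigma$ by the Suslin
operation, and let $R_\sigma$ approximate $Q_\sigma$. Put $(s,g)$ in $R$ if there is
$c\in\omega$ such that, for every $m$, some sequence $\sigma$ of length $m$ satisfies
$$\sigma(i)\leq g(i)+c\ \hbox{ for all $i<m$},\qquad
(s,g)\in R_{\sigma|l}\ \hbox{ for all $l\leq m$}.$$
The set $R$ is Borel. Fix $s$. Countably many functions always have a common
$<^*$-bound. So we may choose $f$ above the functions associated with $s$ by all the
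$R_\sigma$ and, if $s\in Q$, also above some $h$ with $s\in\bigcap_mQ_{h|m}$. Let
$f<^*g$. By K\"onig's lemma, $(s,g)\in R$ if and only if there are $c$ and $h\leq g+c$
with $s\in\bigcap_mQ_{h|m}$. By the choice of $f$, this holds if and only if $s\in Q$.
The claim is proved.

Take an analytic set $\mathcal{U}\sbs2^\omega\times2^\omega\times\omega^\omega$ which
is universal, so that every analytic subset of $2^\omega\times\omega^\omega$ equals
$\{(s,g):(e,s,g)\in\mathcal{U}\}$ for some $e$ (\cite[Section~14]{KEC95}). The set
$\{(s,g):(s,s,g)\in\mathcal{U}\}$ is analytic, hence the projection of the branches of
a tree (\cite[Section~25]{KEC95}). Taking sections of this tree gives a continuous map
$s\mapsto T_s$ with
$$A_{T_s}=\{g:(s,s,g)\in\mathcal{U}\}.$$
If the lemma were false, then $Q=\{s:A_{T_s}\hbox{ is dominating}\}$ would be a
$C$-set. Let $R$ approximate $Q$, and let $e$ be an index of the complement of $R$. By
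(\ref{eq:approx}), $e\in Q$ if and only if $A_{T_e}$ is not dominating, that is, if
and only if $e\notin Q$.
\end{proof}

\begin{again}{Corollary}{cor:canonical}
There is no $C$-measurable map from relations to sets of formulas which takes every
relation generated by a Poole system to a Poole system generating it.
\end{again}

\begin{proof}
Let $D$ be a Poole system. By compactness, a world $x\in\ga$ is minimal in $\ga$ if
and only if, for every $\gd\in D$ false at $x$, some finite set of defaults true at
$x$ is inconsistent with $\ga\land\gd$. This is a Borel condition on $(D,x)$. So, for
fixed $\ga$ and $\gb$, the set of those $D$ for which some minimal world of $\ga$
falsifies $\gb$ is analytic. Hence the set of pairs $(D,\ev)$ such that $D$ generates
$\ev$ is a countable Boolean combination of analytic sets, and so a $C$-set.

If $\Delta$ were a map as in the statement, then ${\ev}\mapsto(\Delta(\ev),\ev)$ would
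be $C$-measurable. The preimage of our set of pairs under this map is the class of
relations generated by Poole systems. This class would be a $C$-set, contrary to
Theorem~\ref{thm:main}.
\end{proof}

\begin{again}{Theorem}{thm:hyp}
There is a decidable inference relation which is generated by a Poole system, but by
no hyperarithmetical Poole system.
\end{again}

\begin{proof}
By a theorem of Kleene (see \cite{SAC90}), there is a computable tree $J$ which has an
infinite branch, but no hyperarithmetical one. Let
$$A=\{g:\hbox{there are no $c\in\omega$ and $h\in[J]$ with $h\leq g+c$}\}.$$
By K\"onig's lemma, $A$ is $\Pi^0_2$, so $A=A_T$ for a computable tree $T$. If
$h\in[J]$, then no $g\in A$ has $h<^*g$, so $A$ is not dominating. By
Lemma~\ref{lem:trees}, $\ev_T$ is decidable and is generated by a Poole system.

Let $D$ be any Poole system which generates $\ev_T$. For each $n$, search for a finite
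conjunction $\gd_n$ of members of $D$ which includes $F_{2n,0}\times(H\setminus
H_{2n})$ and misses $P\times H_{2n}$. One exists by Lemma~\ref{lem:barrier}. Then
search for a number $f(n)$ such that
$$\{t:t(2n)>f(n)\}\times H_\infty\sbs\gd_n.$$
One exists by compactness. All these conditions are decidable, so $f$ is computable
from $D$.

In a Poole system, every conjunction of defaults is downward closed. So we may take
$\gd_{2n,j}=\gd_n$ in the proof of Theorem~\ref{thm:layered}, and then $f$ satisfies
(\ref{eq:f}). Hence $f+1\notin A$, and $J$ has a branch bounded by $f+c$ for some $c$.
The leftmost such branch is arithmetical in $f$. Therefore $D$ is not
hyperarithmetical.
\end{proof}

\end{document}
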